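\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ws}{w_\star}
\newcommand{\one}{\mathbf{1}}

\title{Gradient Transport Explains the Averaged Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2013, Bach and Moulines proposed a single-pass method for logistic regression that takes constant-size steps on a quadratic model centered at the running average of its iterates. It performed best in their experiments, but they left its convergence open. We prove that the unmodified method converges from any starting point, for every learning rate up to $1/R^2$, where $R$ bounds the features. After $T$ samples its expected gradient norm is $O(1/\sqrt T)$, with no dependence on the dimension or on the norm of a minimizer. Its excess risk is $O(1/T)$, with no dependence on a strong convexity constant. With a suitable learning rate, this bound also improves on the one known for their two-phase method. Finally, on well-specified problems its truncated asymptotic risk is within a factor $8/7$ of that of maximum likelihood. The proofs treat the method as a form of momentum with gradient transport.
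\end{abstract}

\section{Single-Pass Logistic Regression}
When a data set is large and has many features, we would like to fit a linear predictor by reading each example once and spending time linear in the dimension on it. Such problems are often badly conditioned, so we would also like a guarantee that does not involve the smallest eigenvalue of the Hessian. This paper studies a method designed to meet both requirements.

Formally, the goal is to minimize
\begin{align*}
F(w)=\E_{\xi}[f(w,\xi)],\qquad f(w,\xi)=\ell(\ip{a}{w}),
\end{align*}
over $w\in\R^d$, given i.i.d.\ examples $\xi_1,\xi_2,\dots$. An example $\xi=(a,\ell)$ consists of a feature vector $a\in\R^d$ and a loss $\ell:\R\to\R$. In logistic regression, $\ell(s)=\log(1+e^{-ys})$ for a label $y\in\{\pm1\}$. We use three assumptions throughout. The features are bounded in the Euclidean norm:
\begin{align}
\|a\|\le R.\label{a1}\tag{A1}
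\end{align}
The losses are three times continuously differentiable and, like the logistic loss, satisfy
\begin{align}
|\ell'|\le 1,\qquad 0\le \ell''\le 1/4,\qquad |\ell'''|\le \ell''.\label{a2}\tag{A2}
\end{align}
Lastly, $F$ is finite and bounded below, so that we may define
\begin{align}
\delta(w)=F(w)-\inf F,\qquad \Delta=\delta(0)<\infty.\label{a3}\tag{A3}
\end{align}
We always start at the origin. This loses no generality, because translating $w$ only translates the argument of each loss. For logistic regression started at zero, $\Delta\le\log 2$. When a minimizer $\ws$ exists, we write $D=\|\ws\|$ and $H=\nabla^2F(\ws)$, and we let $\mu$ be the smallest eigenvalue of $H$.

The usual approach is stochastic gradient descent (SGD) with iterate averaging \citep{polyak1992}. With a learning rate of order $1/(R^2\sqrt T)$, its excess risk is $O(\min\{1/\sqrt T,R^2/(\mu T)\})$, up to factors polynomial in $RD$ \citep{bach2014}. Streaming variance-reduced methods approach the risk of the empirical minimizer, but their guarantees need $T$ to exceed a condition number \citep{frostig2015,li2022}. The empirical minimizer and its regularized version have fast rates that avoid $\mu$ \citep{ostrovskii2021,marteau2019}, but they are not streaming methods. Some dependence on the distribution is unavoidable: in the worst case, no linear predictor attains the rate $1/T$ with a constant polynomial in $RD$ \citep{hazan2014}.

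For least squares, \citet{bach2013} showed that averaged SGD with a \emph{constant} learning rate attains $O(1/T)$ regardless of $\mu$. For other losses the same algorithm generally converges to the wrong point \citep{dieuleveut2020}. Their remedy was to replace each loss by its quadratic expansion around a \emph{support point}. They analyzed a two-phase method, which spends half of the data on finding a support point and then freezes it. In terms of two distributional constants $\kappa$ and $\rho$ that we define in Section~\ref{sec:fast}, its excess risk is
\begin{align}
O\left(\frac{\kappa^{3/2}\rho^3\,d\,(1+RD)^4}{T}\right)\qquad\text{for }T\gtrsim(1+RD)^4.\label{eqn:twophase}
\end{align}
The method that worked best in their experiments instead moves the support point to the current average at every step. We call it the \emph{averaged Newton method} (Algorithm~\ref{alg:main}). Each Hessian $\nabla^2 f$ has rank one, so an iteration costs $O(d)$. Bach and Moulines stated that they had no convergence proof for this method and listed its analysis as future work. We know of no later proof.

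\begin{algorithm}
\caption{Averaged Newton Method \citep{bach2013}}\label{alg:main}
\begin{algorithmic}
\STATE{\bfseries Input:} Learning rate $\eta$.
\STATE Set $x_1=w_1=0$.
\FOR{$t=1,2,\dots$}
\STATE Set $g_t=\nabla f(w_t,\xi_t)+\nabla^2 f(w_t,\xi_t)(x_t-w_t)$.
\STATE Set $x_{t+1}=x_t-\eta g_t$.
\STATE Set $w_{t+1}=(t\,w_t+x_{t+1})/(t+1)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The difficulty is that $x_t$ keeps fluctuating, so the bias of $g_t$ as an estimate of $\nabla F(x_t)$ does not vanish. A way around this comes from non-convex optimization. In \emph{implicit gradient transport} \citep{arnold2019}, a momentum average with parameter $\beta$ is updated with a gradient taken at the extrapolated point $w_t+\frac{\beta}{1-\beta}(w_t-w_{t-1})$. For quadratics, the momentum then estimates $\nabla F(w_t)$ without lag. \citet{cutkosky2020} extended this idea beyond quadratics. They showed that the error of the momentum consists only of averaged noise and the Taylor remainders
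\begin{align*}
Z(u,u')=\nabla F(u)-\nabla F(u')-\nabla^2F(u')(u-u'),
\end{align*}
which they controlled through a deterministic bound on the step length, enforced by normalization.

To see the connection, let $m_t=\frac1t\sum_{s\le t}g_s$ and $\beta_t=\frac{t-1}{t}$. Since $x_{t+1}=-\eta t m_t$, Algorithm~\ref{alg:main} can be written as
\begin{align*}
x_t&=w_t+\tfrac{\beta_t}{1-\beta_t}(w_t-w_{t-1}),\\
m_t&=\beta_t m_{t-1}+(1-\beta_t)g_t,\\
w_{t+1}&=\tfrac{t}{t+1}(w_t-\eta m_t).
\end{align*}
Thus the average $w_t$ follows SGD with momentum and weight decay, and the fluctuating iterate $x_t$ is exactly the transport point. Moreover, although nothing is normalized, the steps of $w_t$ turn out to be deterministically bounded. We can therefore compare $m_t$ with $\nabla F(w_t)$ and never consider $\nabla F(x_t)$.

Parts of this picture have appeared elsewhere. \citet{flammarion2015} wrote averaged SGD on quadratics as a momentum recursion. Momentum with a Hessian correction was analyzed by \citet{tran2022}, and the ROOT-SGD method of \citet{li2022} combines weights $1/t$ with a constant learning rate under strong convexity. The differences $t\nabla F(w_t)-(t-1)\nabla F(w_{t-1})$ that appear below have an analogue for games with linear utilities in \citet{cai2025}. None of these works covers Algorithm~\ref{alg:main}.

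Section~\ref{sec:transport} develops the transport argument and obtains a dimension-free bound on the gradient. Section~\ref{sec:fast} proves our main result, the $O(1/T)$ bound on the excess risk. Section~\ref{sec:asymptotic} establishes almost sure convergence and bounds the asymptotic risk, and Section~\ref{sec:conclusion} lists what remains open.

\section{Averaging as Transported Momentum}\label{sec:transport}
From now on we set $\lambda=\eta R^2$, and $\E_t$ denotes expectation given $\xi_1,\dots,\xi_{t-1}$. These examples determine both $x_t$ and $w_t$. Our first result does not require $F$ to have a minimizer.

\begin{Theorem}\label{thm:gradient}
Assume (\ref{a1})--(\ref{a3}) and $0<\eta\le 1/R^2$. Let $\Gamma=\Delta+\lambda$. Then for every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\begin{align*}
\E\|\nabla F(w_T)\|\le 4\sqrt{\frac{\Gamma}{\eta T}}+\frac{6R\Gamma(1+\log T)}{T}.
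\end{align*}
For logistic regression started at zero with $\eta=1/R^2$, this is at most $18R/\sqrt T$.
\end{Theorem}

We need some notation for the proof. Let $v_t=x_t-w_t$, so that $v_1=0$ and $v_t=(t-1)(w_t-w_{t-1})$ for $t\ge 2$. We measure $v_t$ in the local Hessian:
\begin{align*}
\hat q_t=\ip{\nabla^2f(w_t,\xi_t)v_t}{v_t},\qquad q_t=\E_t\hat q_t,\qquad Q_t=\sum_{s\le t}q_s,\qquad L_t=\sum_{s\le t}\frac{q_s}{s}.
\end{align*}
The noise is $\epsilon_t=g_t-\E_tg_t$, and its partial sums are $M_t=\sum_{s\le t}\epsilon_s$. Since $g_t=(\ell'+\ell''\ip{a_t}{v_t})a_t$, with derivatives evaluated at $\ip{a_t}{w_t}$, we have
\begin{align}
\|g_t\|^2\le 2R^2(1+\hat q_t/4),\qquad \E_t\|\epsilon_t\|^2\le 2R^2(1+q_t/4).\label{eqn:variance}
\end{align}
We will also use a standard consequence of (\ref{a2}) \citep{bach2010}:
\begin{align}
e^{-|h|}\ell''(s)\le \ell''(s+h)\le e^{|h|}\ell''(s).\label{eqn:concordance}
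\end{align}
The next Lemma is our counterpart of the error recursion of \citet{cutkosky2020}. Its first claim plays the role of normalization.

\begin{Lemma}\label{lem:transport}
Under the assumptions of Theorem~\ref{thm:gradient}, $\|w_t-w_{t-1}\|\le \eta R/2$ for all $t\ge2$. Further, let $b_1=0$, $b_t=(t-1)Z(w_{t-1},w_t)$ and $B_t=\sum_{s\le t}b_s$. Then
\begin{align}
-x_{t+1}/\eta=t\,m_t=t\nabla F(w_t)+M_t+B_t.\label{eqn:transport}
\end{align}
For $t\ge2$ and every vector $u$,
\begin{align}
|\ip{b_t}{u}|\le\frac{1}{t-1}\,\E_\xi\left[\ell''(\ip{a}{w_t})\ip{a}{v_t}^2|\ip{a}{u}|\right].\label{eqn:remainder}
\end{align}
In particular, $(t-1)\|b_t\|\le Rq_t$ and $\|B_t\|\le 2RL_t$.
\end{Lemma}
\begin{proof}
The updates give
\begin{align*}
(t+1)v_{t+1}=t(v_t-\eta g_t)=t\left(I-\eta\nabla^2f(w_t,\xi_t)\right)v_t-t\eta\nabla f(w_t,\xi_t).
\end{align*}
The matrix on the right has norm at most one, so $(t+1)\|v_{t+1}\|\le t\|v_t\|+t\eta R$. Summing yields $\|v_t\|\le \eta R(t-1)/2$, which is the step bound.

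Next, by the definition of $Z$,
\begin{align*}
\E_tg_t=\nabla F(w_t)+\nabla^2F(w_t)v_t=t\nabla F(w_t)-(t-1)\nabla F(w_{t-1})+b_t.
\end{align*}
Adding $\epsilon_t$ and summing over $t$ proves (\ref{eqn:transport}).

Finally, fix an example and put $s=\ip{a}{w_t}$ and $h=\ip{a}{v_t}/(t-1)$. The step bound gives $|h|\le1/2$. By Taylor's theorem, (\ref{a2}) and (\ref{eqn:concordance}),
\begin{align*}
|\ell'(s-h)-\ell'(s)+\ell''(s)h|\le \tfrac12e^{1/2}\ell''(s)h^2\le \ell''(s)h^2.
\end{align*}
Multiplying by $(t-1)|\ip{a}{u}|$ and averaging over the example gives (\ref{eqn:remainder}).
\end{proof}

The step bound shows that $w_t$ and $x_t$ are bounded for each fixed $t$, so all expectations below are finite. Both error terms in (\ref{eqn:transport}) are governed by the $q_t$. To bound these we use a potential related to those used for Halpern iteration \citep{diakonikolas2020}:
\begin{align*}
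U_t=\frac{\|x_t\|^2}{2\eta}+(t-1)\phi(w_{t-1}),\qquad \phi(w)=\ip{\nabla F(w)}{w}+\Delta,
\end{align*}
with $U_1=0$. Convexity implies $\phi\ge\delta\ge0$, so $U_t\ge0$.

\begin{Lemma}\label{lem:energy}
Under the assumptions of Theorem~\ref{thm:gradient},
\begin{align}
U_{t+1}-U_t\le \Gamma-\tfrac{7}{12}q_t+\tfrac14\hat q_t-\ip{\epsilon_t}{x_t}.\label{eqn:energy}
\end{align}
Consequently $\E_tU_{t+1}\le U_t+\Gamma-q_t/3$, and $\E[U_{T+1}+Q_T/3]\le\Gamma T$.
\end{Lemma}
\begin{proof}
Expanding the square, we have
\begin{align*}
U_{t+1}-U_t=-\ip{g_t}{x_t}+\tfrac\eta2\|g_t\|^2+\phi(w_t)+(t-1)(\phi(w_t)-\phi(w_{t-1})).
\end{align*}
By (\ref{eqn:variance}), $\frac\eta2\|g_t\|^2\le\lambda+\hat q_t/4$. Since $\nabla\phi(w)=\nabla F(w)+\nabla^2F(w)w$,
\begin{align*}
\ip{\E_tg_t}{x_t}=\ip{\nabla F(w_t)+\nabla^2F(w_t)v_t}{w_t+v_t}=\phi(w_t)-\Delta+\ip{\nabla\phi(w_t)}{v_t}+q_t.
\end{align*}
So (\ref{eqn:energy}) holds for $t=1$, and for $t\ge2$ it suffices to show that
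\begin{align}
(t-1)(\phi(w_t)-\phi(w_{t-1}))-\ip{\nabla\phi(w_t)}{v_t}\le\tfrac{5}{12}q_t.\label{eqn:phi}
\end{align}
By Taylor's theorem, the left side equals $-\ip{\nabla^2\phi(\tilde w)v_t}{v_t}/(2(t-1))$ for some $\tilde w$ between $w_{t-1}$ and $w_t$. The step bound gives $R\|\tilde w\|\le(t-1)/2$ and $R\|\tilde w-w_t\|\le1/2$. With derivatives of $\ell$ evaluated at $\ip{a}{\tilde w}$, it follows that
\begin{align*}
\ip{\nabla^2\phi(\tilde w)v_t}{v_t}=\E_\xi\left[(2\ell''+\ell'''\ip{a}{\tilde w})\ip{a}{v_t}^2\right]\ge-\frac{t-1}{2}\,e^{1/2}q_t.
\end{align*}
As $e^{1/2}/4\le5/12$, this proves (\ref{eqn:phi}). The other claims follow by taking expectations and summing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gradient}]
By (\ref{eqn:transport}), $T\|\nabla F(w_T)\|\le\|x_{T+1}\|/\eta+\|M_T\|+\|B_T\|$. Lemma~\ref{lem:energy} gives $\E\|x_{T+1}\|^2\le2\eta\Gamma T$ and $\E Q_t\le3\Gamma t$. Since $\eta R^2\le\min\{1,\Gamma\}$, inequality (\ref{eqn:variance}) yields
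\begin{align*}
\E\|M_T\|^2\le 2R^2T+\tfrac32R^2\Gamma T\le \frac{7\Gamma T}{2\eta}.
\end{align*}
Summation by parts gives
\begin{align}
L_T=\frac{Q_T}{T}+\sum_{t<T}\frac{Q_t}{t(t+1)},\label{eqn:parts}
\end{align}
so $\E\|B_T\|\le6R\Gamma(1+\log T)$. The Theorem follows from Jensen's inequality and $\sqrt2+\sqrt{7/2}\le4$. For the numerical claim, use $\Gamma\le1+\log2$ and $1+\log T\le2\sqrt{T/e}$.
\end{proof}

\section{Fast Rates without Strong Convexity}\label{sec:fast}
Passing from a small gradient to a fast rate for the risk would ordinarily cost a factor $1/\mu$. In this section we avoid that cost. Suppose that $F$ has a minimizer $\ws$ with $H\succ0$. For logistic regression, positivity is automatic once we restrict to the span of the features. Write $\|u\|_H^2=\ip{Hu}{u}$ and $\|u\|_*^2=\ip{H^{-1}u}{u}$. Let $V$ and $K$ be constants such that for all $w$, $v$ and $u$,
\begin{equation}\label{a4}\tag{A4}
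\begin{aligned}
\E\|a\|_*^2&\le V,\\
\E\left[\ell''(\ip{a}{w})^2\ip{a}{v}^2\|a\|_*^2\right]&\le V\ip{\nabla^2F(w)v}{v},\\
\E\left[\ell''(\ip{a}{w})\ip{a}{v}^2|\ip{a}{u}|\right]&\le K\ip{\nabla^2F(w)v}{v}\,\|u\|_H.
\end{aligned}
\end{equation}
Such constants always exist, since we may take $V=K^2=\operatorname{ess\,sup}\|a\|_*^2$. They are unchanged by invertible linear transformations of the features, and so they carry no dependence on $\mu$. Note also that $V\ge d$, because $H\preceq\E[aa^\top]$. From here on, $\Lambda=1+\Delta$, and $C$ denotes a universal constant whose value may change between occurrences.

\begin{Theorem}\label{thm:fast}
Assume (\ref{a1})--(\ref{a4}) and $0<\eta\le1/R^2$. Then for every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\begin{align*}
\E[F(w_T)]-F(\ws)\le\frac{CJ}{T},\qquad\text{where}\qquad J=\frac{D^2}{\eta}+\Lambda^3\left(V+K^2+\eta R^2K^2V\right).
\end{align*}
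\end{Theorem}

To compare this with (\ref{eqn:twophase}), we specialize to the conditions under which that bound was proved.

\begin{Corollary}\label{cor:compare}
Assume (\ref{a1})--(\ref{a3}), $H\succ0$ and $\E[aa^\top]\preceq\rho H$. Assume also that for all $w$ and $v$,
\begin{align*}
\E\left[\ell''(\ip{a}{w})^2\ip{a}{v}^4\right]\le\kappa\ip{\nabla^2F(w)v}{v}^2.
\end{align*}
Then for every $T\ge1$,
\begin{align*}
\E[F(w_T)]-F(\ws)\le\frac CT\cdot\begin{cases}
R^2D^2+\Lambda^3\kappa^2\rho^2d&\text{if }\eta=1/R^2,\\
\kappa\rho\,(R^2D^2+\Lambda^3d)&\text{if }\eta=1/(\kappa\rho R^2).
\end{cases}
\end{align*}
\end{Corollary}
\begin{proof}
Necessarily $\kappa,\rho\ge1$. By Cauchy--Schwarz, the last line of (\ref{a4}) holds with $K^2=\kappa\rho$. Now write $\|a\|_*^2=\sum_i\ip{a}{u_i}^2$, where the $u_i$ are orthonormal for $\|\cdot\|_H$. By Cauchy--Schwarz, the left side of the second line is at most $\kappa\ip{\nabla^2F(w)v}{v}\sum_i\ip{\nabla^2F(w)u_i}{u_i}$. Since $\nabla^2F(w)\preceq\E[aa^\top]\preceq\rho H$, the first two lines hold with $V=\kappa\rho d$. Apply Theorem~\ref{thm:fast}.
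\end{proof}

Because $\Delta\le RD$, the second bound has smaller exponents than (\ref{eqn:twophase}) in each of $\kappa$, $\rho$ and $RD$. For logistic regression started at zero we have $\Lambda\le2$, so the product $d(1+RD)^4$ is replaced by the sum $d+R^2D^2$. Neither bound requires a known horizon or a minimum sample size.

The idea of the proof is that, by (\ref{eqn:transport}), $w_t$ performs \emph{full-gradient} descent on a regularized objective perturbed by the linear term $\ip{M_t+B_t}{w}$. If the perturbation is small in $\|\cdot\|_*$, the growth of $F$ absorbs it. Otherwise we have to rely on the regularizer, since $F$ grows only linearly far from $\ws$. This second case is more expensive, and the following moment bounds show that it is rare enough.

\begin{Lemma}\label{lem:moments}
Under the assumptions of Theorem~\ref{thm:gradient},
\begin{align*}
\E\|x_T\|^6\le C(\eta\Lambda T)^3,\qquad \E Q_T^3\le C(\Lambda T)^3,\qquad \E\|M_T\|^4\le C(R^2\Lambda T)^2.
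\end{align*}
If (\ref{a4}) also holds, then
\begin{align*}
\E\|M_T\|_*^2\le CV\Lambda T,\qquad \E\left[\|M_T\|^2\|M_T\|_*^2\right]\le CR^2V\Lambda^2T^2.
\end{align*}
\end{Lemma}
The proof is in Appendix~\ref{sec:moments}. Together with (\ref{eqn:parts}) and Minkowski's inequality, the Lemma gives
\begin{align}
\E L_t^3\le C\Lambda^3(1+\log t)^3.\label{eqn:L}
\end{align}
The next Lemma makes the two cases precise.

\begin{Lemma}\label{lem:dual}
Assume (\ref{a1})--(\ref{a4}), and let $\Phi_t(w)=t\delta(w)+\|w\|^2/(2\eta)$. For all $w$ and $u$,
\begin{align}
\delta(w)&\ge\frac{\|w-\ws\|_H^2}{2+K\|w-\ws\|_H},\label{eqn:growth}\\
|\ip{u}{w-\ws}|&\le\frac{\Phi_t(w)}{22}+\frac{D^2}{44\eta}+\frac{22\|u\|_*^2}{t}+22\eta\|u\|^2\,\one\left\{K\|u\|_*>t/44\right\}.\label{eqn:dual}
\end{align}
\end{Lemma}
\begin{proof}
Put $r=\|w-\ws\|_H$, $s=\ip{a}{\ws}$ and $h=\ip{a}{w-\ws}$. We may assume $r>0$. Integrating (\ref{eqn:concordance}) twice,
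\begin{align*}
\ell(s+h)-\ell(s)-\ell'(s)h\ge\ell''(s)\left(e^{-|h|}+|h|-1\right)\ge\frac{\ell''(s)h^2}{2+|h|}.
\end{align*}
The expectation of the left side is $\delta(w)$. By Cauchy--Schwarz, that of the right side is at least $r^4/(2r^2+\E[\ell''(s)|h|^3])$. Since $\E[\ell''(s)|h|^3]\le Kr^3$ by (\ref{a4}), we obtain (\ref{eqn:growth}).

Now let $\tau=t/22$. If $K\|u\|_*\le\tau/2$, then
\begin{align*}
|\ip{u}{w-\ws}|-\tau\delta(w)\le\|u\|_*r-\frac{\tau r^2}{2+Kr}\le\frac{2\|u\|_*r-\tau r^2/2}{2+Kr}\le\frac{\|u\|_*^2}{\tau}.
\end{align*}
In the other case, use $|\ip{u}{w-\ws}|\le22\eta\|u\|^2+\|w-\ws\|^2/(88\eta)$ and $\|w-\ws\|^2\le2\|w\|^2+2D^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
We control the $q_t$ only through their sums, so we first split the bias into its running average $\bar B_t=\frac1t\sum_{s\le t}B_s$ and a residual $r_t=B_t-\bar B_t$. Direct calculation shows that
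\begin{align*}
r_t=\frac1t\sum_{s\le t}(s-1)b_s,\qquad \bar B_{t+1}-\bar B_t=\frac{r_{t+1}}{t}.
\end{align*}
By Lemma~\ref{lem:transport}, $\|r_t\|\le RQ_t/t$. Lemma~\ref{lem:moments} then gives
\begin{align}
\eta\,\E\|r_t\|^2\le C\Lambda^2\le CJ.\label{eqn:residual}
\end{align}
Define the perturbed objective and its expected gap by
\begin{align*}
\Psi_t(w)=\Phi_t(w)+\ip{M_t+\bar B_t}{w-\ws},\qquad \psi_t=\E[\Psi_t(w_t)]-\frac{D^2}{2\eta}.
\end{align*}
Observe that $\Psi_t(\ws)=D^2/(2\eta)$.

We begin by showing that $\psi_t$ controls the risk. Apply (\ref{eqn:dual}) with $u=M_t$, and bound the indicator by $(44K\|M_t\|_*/t)^2$. By Lemma~\ref{lem:moments}, the last two terms of (\ref{eqn:dual}) have expectation at most
\begin{align*}
CV\Lambda+C\lambda K^2V\Lambda^2\le CJ.
\end{align*}
Apply it again with $u=\bar B_t$, now bounding the indicator by $44K\|\bar B_t\|_*/t$. From (\ref{eqn:remainder}) and (\ref{a4}) we have $\|\bar B_t\|\le2RL_t$ and $\|\bar B_t\|_*\le2KL_t$. By (\ref{eqn:L}), the last two terms have expectation at most
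\begin{align*}
\frac{CK^2\,\E[L_t^2+L_t^3]}{t}\le CK^2\Lambda^3\le CJ.
\end{align*}
Hence $\E[\Psi_t(w_t)]\ge\frac{10}{11}\E[\Phi_t(w_t)]-CJ$, which implies
\begin{align}
\E[\Phi_t(w_t)]\le\tfrac{11}{10}\psi_t+CJ.\label{eqn:compare}
\end{align}

Next we show that each step contracts the gap. Let $p=\nabla\Psi_t(w_t)$ and $\alpha=\eta/(t+1)$. By (\ref{eqn:transport}), $p+r_t=(w_t-x_{t+1})/\eta$, so that
\begin{align*}
w_{t+1}=w_t-\alpha(p+r_t).
\end{align*}
The gradient of $\Psi_t$ is Lipschitz with constant $tR^2/4+1/\eta\le3/(4\alpha)$. Therefore
\begin{align*}
\Psi_t(w_{t+1})-\Psi_t(w_t)&\le-\alpha\ip{p}{p+r_t}+\tfrac38\alpha\|p+r_t\|^2\\
&=\alpha\left(-\tfrac58\|p\|^2-\tfrac14\ip{p}{r_t}+\tfrac38\|r_t\|^2\right)\\
&\le-\tfrac35\alpha\|p\|^2+\alpha\|r_t\|^2.
\end{align*}
Since $\Psi_t$ is $(1/\eta)$-strongly convex, $\|p\|^2\ge\frac2\eta(\Psi_t(w_t)-\Psi_t(\ws))$. Taking expectations and using (\ref{eqn:residual}),
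\begin{align}
\E[\Psi_t(w_{t+1})]-\frac{D^2}{2\eta}\le\left(1-\frac{6}{5(t+1)}\right)\psi_t+\frac{CJ}{t+1}.\label{eqn:contract}
\end{align}

It remains to account for the change of objective:
\begin{align*}
\Psi_{t+1}(w_{t+1})-\Psi_t(w_{t+1})=\delta(w_{t+1})+\ip{\epsilon_{t+1}}{w_{t+1}-\ws}+\frac{\ip{r_{t+1}}{w_{t+1}-\ws}}{t}.
\end{align*}
The middle term has mean zero. The last term is at most
\begin{align*}
\frac{2\|r_{t+1}\|(\|w_{t+1}\|+D)}{t+1}\le\frac{1}{t+1}\left(\frac{\|w_{t+1}\|^2+D^2}{2\eta}+4\eta\|r_{t+1}\|^2\right).
\end{align*}
So the expected change is at most $(\E[\Phi_{t+1}(w_{t+1})]+CJ)/(t+1)$. Combining this with (\ref{eqn:compare}) and (\ref{eqn:contract}), there is a universal constant $C_0$ such that for all $n\ge2$,
\begin{align*}
\left(1-\frac{11}{10n}\right)\psi_n\le\left(1-\frac{12}{10n}\right)\psi_{n-1}+\frac{C_0J}{n}.
\end{align*}
Both coefficients in parentheses are positive. Also $\psi_1=\Delta-D^2/(2\eta)\le0$ by smoothness of $F$. Induction gives $\psi_n\le10C_0J$ for all $n$, and (\ref{eqn:compare}) then yields $T\,\E[\delta(w_T)]\le\E[\Phi_T(w_T)]\le CJ$.
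\end{proof}

\section{Asymptotic Risk}\label{sec:asymptotic}
The constants $V$ and $K$ describe every support point that the algorithm might visit, but in the long run only $\ws$ should matter. We confirm this by coupling Algorithm~\ref{alg:main} with an idealized run whose support point is $\ws$ from the start.

\begin{Theorem}\label{thm:asymptotic}
Assume (\ref{a1})--(\ref{a3}) and $0<\eta\le1/R^2$, and suppose that $F$ has a minimizer with $H\succ0$. Then $w_t\to\ws$ almost surely. If also $\E[\nabla f(\ws,\xi)\nabla f(\ws,\xi)^\top]\preceq\sigma^2H$, then for every $c>0$,
\begin{align*}
\limsup_{T\to\infty}\ \E\left[\min\{c,\ T(F(w_T)-F(\ws))\}\right]\le\frac{8}{8-\eta R^2}\cdot\frac{\sigma^2d}{2}.
\end{align*}
\end{Theorem}

In a well-specified logistic model we may take $\sigma=1$, and the corresponding limit for maximum likelihood tends to $d/2$ as $c\to\infty$. So even the largest learning rate loses at most a factor $8/7$.

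\begin{proof}
Within this proof, constants may depend on $\eta$ and on the distribution. By (\ref{eqn:transport}), Lemma~\ref{lem:moments}, (\ref{eqn:L}) and Markov's inequality, $\Pr(\|\nabla F(w_t)\|>s)=O(t^{-2})$ for each $s>0$. The Borel--Cantelli lemma gives $\nabla F(w_t)\to0$ almost surely. Recall that (\ref{a4}) always holds for some finite constants. Convexity and (\ref{eqn:growth}) imply
\begin{align*}
\frac{\|w_t-\ws\|_H}{2+K\|w_t-\ws\|_H}\le\|\nabla F(w_t)\|_*,
\end{align*}
so $w_t\to\ws$ as well.

The idealized run, measured from $\ws$, is
\begin{align*}
z_1=0,\qquad z_{t+1}=z_t-\eta g_t^\circ,\qquad g_t^\circ=\nabla f(\ws,\xi_t)+\nabla^2f(\ws,\xi_t)z_t.
\end{align*}
We bound it by the usual covariance argument for least squares. The vector $z_t$ has mean zero and is independent of $\xi_t$, so the cross terms in the following covariances vanish. Moreover, $\E[\nabla^2f(\ws,\xi)^2]\preceq R^2H/4$. Put $\gamma=\eta\sigma^2/(2-\lambda/4)$. If $\E[z_tz_t^\top]\preceq\gamma I$, then
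\begin{align*}
\E[z_{t+1}z_{t+1}^\top]&\preceq\gamma\left(I-\eta(2-\lambda/4)H\right)+\eta^2\sigma^2H=\gamma I,\\
\E[g_t^\circ (g_t^{\circ})^\top]&\preceq\left(\sigma^2+\frac{\gamma R^2}{4}\right)H=\frac{8\sigma^2}{8-\lambda}H.
\end{align*}
By induction, both bounds hold for all $t$. With $\epsilon_t^\circ=g_t^\circ-\E_tg_t^\circ$ and $M_T^\circ=\sum_{t\le T}\epsilon_t^\circ$, we conclude that
\begin{align}
\E\|M_T^\circ\|_*^2\le\frac{8\sigma^2dT}{8-\lambda}.\label{eqn:ideal}
\end{align}

Now consider the difference $\zeta_t=x_t-\ws-z_t$. We have $g_t-g_t^\circ=\nabla^2f(w_t,\xi_t)\zeta_t+u_t$, where
\begin{align*}
u_t={}&\nabla f(w_t,\xi_t)-\nabla f(\ws,\xi_t)-\nabla^2f(w_t,\xi_t)(w_t-\ws)\\
&+\left(\nabla^2f(w_t,\xi_t)-\nabla^2f(\ws,\xi_t)\right)z_t.
\end{align*}
It follows that
\begin{align*}
\zeta_{t+1}=\left(I-\eta\nabla^2f(w_t,\xi_t)\right)\zeta_t-\eta u_t,\qquad \|u_t\|\le R^3\|w_t-\ws\|\left(\|w_t-\ws\|+\|z_t\|\right).
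\end{align*}
Fix $0<r\le1/R$ and $t_0$. For $t\ge t_0$, let $I_t$ be the indicator that $\|w_s-\ws\|\le r$ for all $s\in[t_0,t]$. It is determined by $\xi_1,\dots,\xi_{t-1}$. When $I_t=1$, (\ref{eqn:concordance}) gives $\nabla^2F(w_t)\succeq H/e$, and hence
\begin{align*}
\E_t\left\|\left(I-\eta\nabla^2f(w_t,\xi_t)\right)\zeta_t\right\|^2\le(1-\eta\mu/e)\|\zeta_t\|^2.
\end{align*}
Since $I_{t+1}\le I_t$, Minkowski's inequality yields
\begin{align*}
\sqrt{\E[I_{t+1}\|\zeta_{t+1}\|^2]}\le\sqrt{1-\eta\mu/e}\,\sqrt{\E[I_t\|\zeta_t\|^2]}+O(r),
\end{align*}
where the hidden constant is independent of $r$ and $t_0$. Therefore $\E[I_t\|\zeta_t\|^2]$ and $\E[I_t\|\epsilon_t-\epsilon_t^\circ\|^2]$ both have limit superior $O(r^2)$. Applying Chebyshev's inequality to the martingale $\sum_{t\ge t_0}I_t(\epsilon_t-\epsilon_t^\circ)$, we find that for every $s>0$,
\begin{align*}
\limsup_{T\to\infty}\Pr\left(\|M_T-M_T^\circ\|>s\sqrt T\right)\le O(r^2/s^2)+\Pr(I_t=0\text{ for some }t\ge t_0).
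\end{align*}
The last probability vanishes as $t_0\to\infty$. Letting $t_0\to\infty$ and then $r\to0$ shows that $(M_T-M_T^\circ)/\sqrt T\to0$ in probability. The same estimates show that $x_T$ is bounded in probability. Thus (\ref{eqn:transport}) and (\ref{eqn:L}) give
\begin{align*}
\sqrt T\,\nabla F(w_T)=-M_T^\circ/\sqrt T+o_P(1).
\end{align*}
As $w\to\ws$ we have $\delta(w)=(\frac12+o(1))\|\nabla F(w)\|_*^2$. Hence $T\delta(w_T)=\|M_T^\circ\|_*^2/(2T)+o_P(1)$, and the claim follows from (\ref{eqn:ideal}).
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
The averaged Newton method converges with a constant learning rate, and it attains an $O(1/T)$ excess risk with no dependence on strong convexity. The reason is that its raw iterate is the transport point of its averaged iterate. The model gradients therefore telescope, up to a remainder whose expected total size is only logarithmic in $T$.

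Several questions remain. We have not optimized the universal constant in Theorem~\ref{thm:fast}, and the value produced by our proof is large. At the default learning rate $1/R^2$, Corollary~\ref{cor:compare} has $\kappa^2$ where (\ref{eqn:twophase}) has $\kappa^{3/2}$. Improving all the exponents at once currently requires a learning rate that depends on $\kappa\rho$, and removing the term $\eta R^2K^2V$ from $J$ would make this tuning unnecessary. It would also be useful to have exponential tail bounds, and to allow losses with unbounded derivative, for which the step bound in Lemma~\ref{lem:transport} no longer applies. Explicit normalization may be the natural remedy in that case.

\appendix
\section{Proof of Lemma~\ref{lem:moments}}\label{sec:moments}
A direct bound on the higher moments of $U_t$ would force a small learning rate, because of the noise term $\ip{\epsilon_t}{w_t}$ contained in (\ref{eqn:energy}). We avoid this by mixing $U_t$ with a second potential in which that term does not appear.

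\begin{proof}
\emph{A mixed potential.} Let $n_t=\nabla f(w_t,\xi_t)-\nabla F(w_t)$, and define
\begin{align*}
W_t=\frac{\|v_t\|^2}{2\eta}+(t-1)\delta(w_{t-1}),\qquad W_1=0.
\end{align*}
We have $\|v_{t+1}\|\le\|v_t-\eta g_t\|$, and convexity gives $(t-1)(F(w_t)-F(w_{t-1}))\le\ip{\nabla F(w_t)}{v_t}$. Together with (\ref{eqn:variance}), these imply
\begin{align*}
W_{t+1}-W_t\le\delta(w_t)+\lambda-\tfrac34\hat q_t-\ip{n_t}{v_t}.
\end{align*}
Substituting $\ip{\epsilon_t}{x_t}=\ip{n_t}{v_t}+\hat q_t-q_t+\ip{\epsilon_t}{w_t}$ into (\ref{eqn:energy}) gives
\begin{align*}
U_{t+1}-U_t\le\Delta+\lambda+\tfrac5{12}q_t-\tfrac34\hat q_t-\ip{n_t}{v_t}-\ip{\epsilon_t}{w_t}.
\end{align*}
Let $Y_t=(1-\theta)W_t+\theta U_t+\Lambda t$, where $\theta\in(0,1/2]$ is a universal constant to be chosen. Both $W_{t+1}$ and $U_{t+1}$ are at least $t\delta(w_t)$, so $\delta(w_t)\le Y_{t+1}/t$. It follows that
\begin{align}
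0\le\frac{t-1+\theta}{t}\,Y_{t+1}\le Y_t-\frac{\hat q_t}{2}+\omega_t,\qquad \omega_t=2\Lambda+\theta q_t-\ip{n_t}{v_t}-\theta\ip{\epsilon_t}{w_t}.\label{eqn:Y}
\end{align}
The definition of $Y_t$ and the bound $\lambda\le1$ give $Y_t\ge\Lambda\ge1$ and
\begin{equation}\label{eqn:sizes}
\begin{gathered}
R^2\|v_t\|^2\le4Y_t,\qquad \theta R^2\|x_t\|^2\le2Y_t,\qquad \theta R^2\|w_t\|^2\le8Y_t,\\
q_t,\hat q_t\le Y_t,\qquad \|g_t\|\le2R\sqrt{Y_t},\qquad \|\epsilon_t\|\le4R\sqrt{Y_t}.
\end{gathered}
\end{equation}
Using also $\|n_t\|\le2R$ and (\ref{eqn:variance}), we obtain a constant $C_1$ independent of $\theta$ such that
\begin{align*}
|\omega_t|\le C_1Y_t,\qquad \E_t\omega_t=2\Lambda+\theta q_t,\qquad \E_t\omega_t^2\le C_1Y_t(\Lambda+\theta q_t).
\end{align*}

\emph{The third moment of $Y_t$.} For $0\le b\le y$ and $|\omega|\le C_1y$,
\begin{align*}
(y-b+\omega)^3&\le y^3-y^2b+3y^2\omega+6yb|\omega|+(3+C_1)y\omega^2\\
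&\le y^3-\tfrac12y^2b+3y^2\omega+(21+C_1)y\omega^2,
\end{align*}
where the last step uses $6yb|\omega|\le y^2b/2+18b\omega^2$. Take $y=Y_t$ and $b=\hat q_t/2$. The cube of the upper bound in (\ref{eqn:Y}) then has conditional expectation at most
\begin{align*}
Y_t^3-\tfrac14Y_t^2q_t+C_2Y_t^2(\Lambda+\theta q_t),
\end{align*}
for some $C_2\ge1$ independent of $\theta$. We now fix $\theta=1/(8C_2)$ and obtain
\begin{align}
\left(\frac{t-1+\theta}{t}\right)^3\E Y_{t+1}^3+\frac18\E[Y_t^2q_t]\le\E\left[Y_t^3+C_2\Lambda Y_t^2\right]\le\E(Y_t+C_2\Lambda)^3.\label{eqn:cube}
\end{align}
Write $y_t=(\E Y_t^3)^{1/3}$, so that $y_1=\Lambda$ and $\frac{t-1+\theta}{t}y_{t+1}\le y_t+C_2\Lambda$. Put $G=(C_2+1)\Lambda/\theta$. If $y_t\le G(t-1)+\Lambda$, then $y_{t+1}\le Gt$. By induction $y_t\le C\Lambda t$, and the bound on $\E\|x_T\|^6$ follows from $\|x_T\|^2\le2\eta Y_T/\theta$.

The first coefficient in (\ref{eqn:cube}) is at least $1-3/t$. Summing (\ref{eqn:cube}) over $t$ therefore gives the first of the bounds
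\begin{align}
\sum_{t\le T}\E[Y_t^2q_t]\le C(\Lambda T)^3,\qquad \sum_{t\le T}\E[Y_t(1+q_t)]\le C(\Lambda T)^2.\label{eqn:weighted}
\end{align}
The second follows by Cauchy--Schwarz and $\E Q_T\le3\Lambda T$.

\emph{The third moment of $Q_T$.} Lemma~\ref{lem:energy} implies $\E_t\sum_{s=t}^Tq_s\le3(U_t+\Lambda T)$. We also have
\begin{align*}
Q_T^3\le3\sum_{s\le T}q_sQ_s^2\le6\sum_{t\le T}q_tQ_t\sum_{s=t}^Tq_s.
\end{align*}
Since $q_t$ and $Q_t$ are determined by $\xi_1,\dots,\xi_{t-1}$,
\begin{align*}
\E Q_T^3\le18\,\E\sum_{t\le T}q_tQ_t(U_t+\Lambda T)\le18\sqrt{\E Q_T^3}\,\sqrt{\E\sum_{t\le T}q_t(U_t+\Lambda T)^2}.
\end{align*}
Using $U_t\le Y_t/\theta$ and (\ref{eqn:weighted}), we conclude that $\E Q_T^3\le C(\Lambda T)^3$.

\emph{The fourth moment of $M_T$.} The Burkholder--Rosenthal inequality for martingales in a Hilbert space \citep{pinelis1994} gives
\begin{align*}
\E\max_{t\le T}\|M_t\|^4\le C\,\E\Big(\sum_{t\le T}\E_t\|\epsilon_t\|^2\Big)^2+C\sum_{t\le T}\E\|\epsilon_t\|^4.
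\end{align*}
By (\ref{eqn:variance}), the first sum is at most $2R^2(T+Q_T)$. By (\ref{eqn:variance}) and (\ref{eqn:sizes}), $\E_t\|\epsilon_t\|^4\le CR^4Y_t(1+q_t)$. Hence $\E\max_{t\le T}\|M_t\|^4\le C(R^2\Lambda T)^2$. Now set $M_0=0$ and $\tilde Y_t=Y_t+\|M_{t-1}\|^2/R^2$. Cauchy--Schwarz and (\ref{eqn:weighted}) give
\begin{align}
\sum_{t\le T}\E[\tilde Y_t(1+q_t)]\le C(\Lambda T)^2+\frac{\E[\max_{t\le T}\|M_t\|^2\,(T+Q_T)]}{R^2}\le C(\Lambda T)^2.\label{eqn:tilde}
\end{align}

\emph{The moments involving $\|\cdot\|_*$.} Assumption (\ref{a4}) gives $\E_t\|\epsilon_t\|_*^2\le\E_t\|g_t\|_*^2\le2V(1+q_t)$, and so $\E\|M_T\|_*^2\le CV\Lambda T$. For the mixed moment, define
\begin{align*}
A_t=U_t+\frac{\|M_{t-1}\|^2}{12R^2},\qquad N_t=\|M_{t-1}\|_*^2.
\end{align*}
By Lemma~\ref{lem:energy} and (\ref{eqn:variance}), $\E_tA_{t+1}\le A_t+2\Lambda-q_t/6$. The fluctuation $\nu_t=A_{t+1}-\E_tA_{t+1}$ is obtained by centering the quantity
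\begin{align*}
-\ip{g_t}{x_t}+\frac\eta2\|g_t\|^2+\frac{2\ip{M_{t-1}}{\epsilon_t}+\|\epsilon_t\|^2}{12R^2}.
\end{align*}
By (\ref{eqn:sizes}), this quantity has absolute value at most $C\tilde Y_t^{1/2}(\|g_t\|+\|\epsilon_t\|)/R$. Therefore
\begin{align*}
|\nu_t|\le C\tilde Y_t,\qquad \E_t\nu_t^2\le C\tilde Y_t(1+q_t),\qquad 0\le A_{t+1}\le C\tilde Y_t.
\end{align*}
Expanding $N_{t+1}$ and using $\E_t\epsilon_t=0$, we obtain
\begin{align*}
\E_t[A_{t+1}N_{t+1}]&=N_t\,\E_tA_{t+1}+2\,\E_t\left[\nu_t\ip{H^{-1}M_{t-1}}{\epsilon_t}\right]+\E_t\left[A_{t+1}\|\epsilon_t\|_*^2\right]\\
&\le N_t\left(A_t+2\Lambda-\frac{q_t}{6}\right)+C(1+q_t)\sqrt{N_tV\tilde Y_t}+CV\tilde Y_t(1+q_t)\\
&\le A_tN_t+3\Lambda N_t+CV\tilde Y_t(1+q_t).
\end{align*}
In the last step we bounded the middle term by $(1+q_t)(N_t/6+CV\tilde Y_t)$, so that the two terms in $N_tq_t$ cancel. Summing over $t$ and using (\ref{eqn:tilde}) and $\E N_t\le CV\Lambda t$, we find $\E[A_{T+1}N_{T+1}]\le CV\Lambda^2T^2$. Since $\|M_T\|^2\le12R^2A_{T+1}$, this proves the last claim.
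\end{proof}

\end{document}
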